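\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\allowdisplaybreaks

\title{A Sharp Overlap Threshold for Communication-Free Path Sampling in Positive Hidden Markov Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Divide-and-conquer methods for hidden Markov models give overlapping stretches of data to different machines and rely on the filter to forget what a machine cannot see. We find how the overlap $m$ must grow with the number of machines $K$ if the whole hidden path is to be drawn from its posterior distribution. The machines share random numbers but do not communicate, each observation is held by at most two of them, and their outputs are concatenated. The model is stationary, with finitely many states, a positive invertible transition matrix, and positive, linearly independent emission densities. Let $\rho$ be the rate at which the prediction filter forgets in mean square. Under an irreducibility condition, which is automatic for two states, the total variation error can be made to vanish as $m\to\infty$ if and only if $Km\rho^m\to0$. If $Km\rho^m\to\infty$, the error of every such sampler tends to one, even with $o(Km\rho^m)$ bits of communication. Without irreducibility, we determine the critical overlap to first order. The threshold is attained by a new sampler that cuts each overlap at a random point and lets each machine exaggerate the information that its neighbor lacks. Samplers with fixed cut points, such as the usual buffering schemes, need asymptotically twice the overlap.
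\end{abstract}

\section{Introduction}

A Bayesian analysis of a hidden Markov model (HMM) has two unknowns, the parameter and the path of the hidden chain. The path is the object of interest in segmentation and decoding. Drawing it is also the step of data augmentation that runs sequentially through all the data \cite{Sco02}. For a long series, the natural remedy is to give overlapping stretches to different machines and let them work separately. We determine how long the overlaps must be for the pieces to form a posterior draw.

We study all methods of the following form for data $Y_1,\ldots,Y_n$.
\begin{enumerate}
\item Give $K$ consecutive stretches of the data to $K$ machines. Neighbors share $m$ observations, and no observation is held by more than two machines.
\item Let each machine report hidden states at some of its times, using its own data and a common random seed.
\item Concatenate the reports.
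\end{enumerate}
The error is the total variation distance between the law of the result and the posterior distribution of the entire path, averaged over the data.

Divide-and-conquer Bayesian methods were first developed for independent data \cite{Scoetal16,LiSriDun17}. Wang and Srivastava \cite{WanSri21} extended them to HMMs by giving each machine two consecutive blocks of length $m$, which is a special case of the first step. Their guarantee concerns the parameter. It requires $K=o(\bar\rho^{\,-m})$, where $\bar\rho$ is a worst-case forgetting coefficient. They call this condition rate-optimal but prove no converse, and their paper is the starting point of ours. Ou, Sen and Dunson \cite{OuSenDun21} treat the parameter of a general time series.

Overlaps also appear, under the name of buffers, in variational and stochastic gradient methods \cite{Fotetal14,MaFotFox17,Aicetal19}, and forgetting underlies a recent approximation of the forward algorithm \cite{Fis26}. Buffer lengths are commonly set from a contraction bound or from the almost sure rate of forgetting \cite{AtaZei97,LeGMev00}. Two lower bounds are close to our problem. Gonzalez, Low and Guestrin \cite{Gonetal09} bound the running time of message passing on a chain by a forgetting length. Feng, Sun and Yin \cite{FenSunYin17} show that local sampling on a path needs a radius of order $\log n$. Their argument uses the independence of distant outputs, which fails under a common seed. Neither result identifies a threshold for our problem.

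Our first contribution is this threshold. We assume a finite state space, a positive invertible transition matrix, and positive, linearly independent emission densities. Let $\rho$ be the mean square forgetting rate of the prediction filter. Under an irreducibility condition, vanishing error is possible as $m\to\infty$ exactly when
\begin{equation}\label{eq:main}
 K\,m\,\rho^m\longrightarrow0 .
\end{equation}
The necessity of \eqref{eq:main} does not use irreducibility, and it holds for every rule in the second step. The reason is that each state is reported by a machine that sees beyond the overlap on one side only. The law of that state is therefore additive in the data on the two sides, whereas its posterior distribution contains an interaction between them. Each of the $m$ states in an overlap contributes an interaction with mean square of order at least $\rho^m$.

Our second contribution is a sampler that attains \eqref{eq:main}. The obvious method cuts each overlap in the middle, so that each side has only $m/2$ steps in which to forget. We show that every sampler with fixed cuts needs $K\rho^{m/2}\to0$. Our sampler draws the cut at random and inflates the correction made by each machine by the inverse of the probability that it is applied. The first-order errors then cancel. This asymptotically halves the required overlap or, for a given overlap, roughly squares the admissible number of machines. The weights are those of randomized truncation \cite{McL11,RheGly15}, and random block boundaries are familiar from blocked Gibbs samplers \cite{ShePit97}. Here one cut truncates two martingales running in opposite directions, and its law keeps both truncated sums positive, so that they can serve as sampling densities.

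The restriction on communication matters. If every machine may send a transfer matrix and wait for a reply, exact inference needs no overlap \cite{Hasetal21}. Our results describe what overlap can achieve in place of that exchange. They concern the path, alone or jointly with the parameter. We do not claim that \eqref{eq:main} is necessary for inference on the parameter alone.

\section{Divide-and-Conquer Path Sampling in HMMs}

\subsection{Setup and Background}

Let $\{X_t\}_{t\in\mathbb Z}$ be a stationary Markov chain on $\{1,\ldots,S\}$, $S\ge2$, with transition matrix $Q$ and stationary distribution $r$. Given the chain, the $Y_t$ are independent, and $Y_t$ has density $g_{X_t}$ with respect to a $\sigma$-finite measure $\mu$. We write $Y_s^t=(Y_s,\ldots,Y_t)$ and use $p$ for densities of observations. The parameter $(Q,g)$ is fixed until Corollary~\ref{cor}. Throughout, $Q$ is invertible with positive entries and the densities are positive.

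Let $G(y)=\mathrm{diag}\{g_1(y),\ldots,g_S(y)\}$ and $G_t=G(Y_t)$. For $s<t$, define
\[
 M_{s,t}=QG_{s+1}Q\cdots G_{t-1}Q ,
\]
which contains $t-s$ copies of $Q$. Its row $x$ is proportional to the prediction filter $\PP(X_t=\cdot\mid X_s=x,Y_{s+1}^{t-1})$. We measure forgetting by the projective diameter:
\begin{equation}\label{eq:delta}
 \Delta(M)=\max_{x,x',w,w'}\log\frac{M(x,w)M(x',w')}{M(x,w')M(x',w)},\qquad
 \delta_{s,t}=\Delta(M_{s,t}),\qquad d_k=\EE\,\delta_{0,k}^2 .
\end{equation}
Thus $\delta_{s,t}$ is the largest difference between the log odds predicted from two initial states. It is positive because $M_{s,t}$ is invertible.

\subsection{Partitioning Scheme}

Divide $\{1,\ldots,n\}$ into consecutive intervals
\[
 P_1,\ O_1,\ P_2,\ O_2,\ \ldots,\ O_{K-1},\ P_K .
\]
Each \emph{overlap} $O_j$ has length $m$. The private intervals $P_j$ have arbitrary lengths and may be empty. Machine $j$ holds the observations on $I_j=O_{j-1}\cup P_j\cup O_j$, where $O_0=O_K=\emptyset$. The layout of \cite{WanSri21} is the case in which $P_K$ has length $m$ and the other private intervals are empty. Long private intervals give the usual layout with short buffers. All our bounds are uniform in the lengths of the $P_j$.

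\subsection{Subset Sampling Scheme}\label{sec:sampler}

The \emph{core} of machine $j$ consists of $P_j$, the last time of $O_{j-1}$ and the first time of $O_j$. Each machine first draws the states on its core from their conditional distribution given its own observations. It remains to fill in the interior of each overlap. All these tasks use independent parts of the seed.

Fix an overlap and relabel its times as $1,\ldots,m$. The left machine has drawn $X_1=x_L$, the right machine has drawn $X_m=x_R$, and neither knows the other's value. Both know the law $\nu$ of $X_1^m$ given the shared observations $Y_1^m$. We also write $\nu(\cdot)$ for expectation under this law. For $2\le t\le m-1$, put
\[
 F_t=\frac{\nu(X_1=x_L\mid X_t)}{\nu(X_1=x_L)},\qquad
 H_t=\frac{\nu(X_m=x_R\mid X_t)}{\nu(X_m=x_R)} .
\]
The correct law of $X_2^{m-1}$ given the two end states has density
\begin{equation}\label{eq:bridge}
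 f=\frac{F_2H_{m-1}}{\nu(F_2H_{m-1})}
\end{equation}
with respect to $\nu$. The left machine can compute $F_t$, and the right machine can compute $H_t$.

In the \emph{midpoint sampler}, both machines draw the same $X_\sigma$ from $\nu$ at $\sigma=\lceil m/2\rceil$. Each then fills in its own side from the exact conditional law. The resulting density is $F_2H_{m-1}/(F_\sigma H_\sigma)$, whose error is of first order in $F_\sigma-1$ and $H_\sigma-1$.

To remove this error, note that under $\nu$ the sequence $F_t$ is a reverse martingale and $H_t$ is a martingale. For $2\le t\le m-2$, put
\[
 U_t=F_t-F_{t+1},\qquad V_t=H_{t+1}-H_t,\qquad a_t=\delta_{1,t},\qquad b_t=\delta_{t+1,m}.
\]
Up to constants, $a_t$ and $b_t$ bound $|U_t|$ and $|V_t|$, and both machines can compute them. Let $k\ge3$ be a constant that depends only on the smallest entry of $Q$; it is chosen in Appendix~\ref{app:upper}. For $m\ge2k$, define
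\begin{equation}\label{eq:W}
 W_t=\begin{cases}1,&t<k,\\ a_t/(a_t+b_t),&k\le t\le m-k,\\ 0,&t>m-k.\end{cases}
\end{equation}
This sequence is nonincreasing by Lemma~\ref{lem:basic}(a). The \emph{random-cut sampler} proceeds as follows.
\begin{enumerate}
\item Both machines draw the same cut $\sigma$ with $\PP(\sigma>t)=W_t$, and then the same $X_\sigma$ from $\nu$.
\item The left machine draws $X_2^{\sigma-1}$ and the right machine draws $X_{\sigma+1}^{m-1}$. With respect to $\nu(\cdot\mid X_\sigma)$, they use the densities
\begin{equation}\label{eq:LR}
 L_\sigma=1+\sum_{t=2}^{\sigma-1}\frac{U_t}{W_t},\qquad
 R_\sigma=1+\sum_{t=\sigma}^{m-2}\frac{V_t}{1-W_t}.
\end{equation}
\item The left machine reports the states up to time $\sigma$, and the right machine reports the rest.
\end{enumerate}

Appendix~\ref{app:upper} shows that \eqref{eq:LR} defines positive probability densities. They can be sampled one state at a time. With $L_{\sigma,t}=1+\sum_{i=t}^{\sigma-1}U_i/W_i=\nu(L_\sigma\mid X_t^m)$, the left machine draws $X_t$ with probabilities $\nu(X_t\mid X_{t+1})L_{\sigma,t}/L_{\sigma,t+1}$ for $t=\sigma-1,\ldots,2$. The right machine proceeds symmetrically. Machine $j$ uses $O(S^2|I_j|+S^3m)$ arithmetic operations in total.

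\subsection{Combination Scheme}

The combination step is concatenation, and we compare the random-cut sampler with every method that combines in this way. A \emph{communication-free sampler} has a seed $\omega$ that is independent of the data and known to all machines. Machine $j$ selects a subset of $I_j$ and reports one state for each selected time. Both the subset and the states are arbitrary measurable functions of $\omega$ and of the machine's observations. If every time is reported exactly once, the output $\widehat X$ is the resulting path. Otherwise $\widehat X$ is a failure symbol. The error is
\[
 \Err=\EE\,\bigl\|\PP(\widehat X\in\cdot\mid Y_1^n)-\PP(X_1^n\in\cdot\mid Y_1^n)\bigr\|_{\mathrm{TV}},
\]
where total variation takes values in $[0,1]$.

In a \emph{sampler with $B$ bits}, all machines also receive a message with at most $2^B$ possible values. The message may be any measurable function of $\omega$ and all the data. This covers every interactive protocol with at most $2^B$ transcripts.

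A communication-free sampler has a \emph{data-driven division} if each overlap is partitioned between its two machines as a function of the observations in that overlap alone. It has a \emph{fixed division} if these partitions are prescribed in advance. The midpoint sampler has a fixed division, as does any scheme that samples on a buffered block and discards the buffers.

\section{Theoretical Properties}

\subsection{Setup}

Write $\wedge^2M$ for the matrix of $2\times2$ minors of $M$. It acts on $\RR^{S(S-1)/2}$ and satisfies $\wedge^2(MN)=(\wedge^2M)(\wedge^2N)$. We use the following assumptions.
\begin{enumerate}[label=$(A_{\arabic*})$]
\item\label{a1} The matrix $Q$ is invertible and $\epsilon=\min_{x,x'}Q(x,x')>0$.
\item\label{a2} The densities $g_1,\ldots,g_S$ are positive and linearly independent in $L^1(\mu)$.
\item\label{a3} (Irreducibility.) No proper nonzero subspace is invariant under $\wedge^2\{G(y)Q\}$ for $\mu$-almost every $y$.
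\end{enumerate}
Put $\tau=1-\epsilon$. The letters $c$ and $C$ denote positive constants that depend only on $(Q,g)$ and may change from line to line.

Positivity of $Q$ is also assumed in \cite{WanSri21}. Invertibility and linear independence are the usual identifiability conditions \cite{Gasetal16}. Ratios of emission densities need not be bounded, so Gaussian and Poisson emissions are allowed.

Assumption \ref{a3} is automatic when $S=2$. It also holds if the products $g_xg_{x'}$, $x<x'$, are linearly independent and no $2\times2$ minor of $Q$ vanishes. In that case the diagonal matrices $\wedge^2G(y)$ span all diagonal matrices, even after a null set is removed. An invariant subspace is then invariant under $\wedge^2Q$, under its inverse, and hence under all diagonal matrices. It is therefore a coordinate subspace, and $\wedge^2Q$ preserves no proper nonzero one.

\begin{proposition}\label{prop:rate}
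Under \ref{a1}--\ref{a2}, the limit
\begin{equation}\label{eq:rho}
 \rho=\lim_{k\to\infty}d_k^{1/k}
\end{equation}
exists, $0<\rho\le\tau^2$, and $d_k\ge c\rho^k$ for all $k\ge1$. If \ref{a3} also holds, then $d_k\le C\rho^k$ for all $k\ge1$.
\end{proposition}

We call $\rho$ the \emph{mean square forgetting rate}. It also determines the accuracy of the one-block conditional likelihoods of \cite{WanSri21}.

\begin{proposition}\label{prop:lik}
Split $Y_1^n$ into $K\ge3$ blocks $Y_{[j]}$ of length $m$, and let $\tilde p=p(Y_{[1]})\prod_{j=2}^Kp(Y_{[j]}\mid Y_{[j-1]})$. Under \ref{a1}--\ref{a3}, the Kullback--Leibler divergence satisfies
\[
 cK\rho^m\le\KL(p\,\|\,\tilde p)\le CK\rho^m .
\]
\end{proposition}

\subsection{Main Results}

The threshold for the path exceeds the quantity in Proposition~\ref{prop:lik} by the factor $m$.

\begin{theorem}\label{thm1}
Assume \ref{a1}--\ref{a2}. There is $m_0$, depending only on $(Q,g)$, such that the following hold for $m\ge m_0$ and $K\ge4$.
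\begin{enumerate}[label=$(\roman*)$]
\item For every $\rho'>\rho$, the random-cut sampler has $\Err\le C_{\rho'}\{K(\rho')^m\}^{1/2}$, where $C_{\rho'}$ depends only on $(Q,g,\rho')$. If \ref{a3} holds, then
\[
 \Err\le C(Km\rho^m)^{1/2}.
\]
\item Every sampler with $B$ bits has
\[
 \Err\ge1-(2^B+2)\exp(-cKm\rho^m).
\]
\item If $m\to\infty$ and $\liminf Km\rho^m>0$, then every sequence of communication-free samplers has $\liminf\Err>0$.
\end{enumerate}
In particular, under \ref{a1}--\ref{a3} and as $m\to\infty$, communication-free samplers with $\Err\to0$ exist if and only if $Km\rho^m\to0$.
\end{theorem}

Under \ref{a1}--\ref{a3} and as $K\to\infty$, the smallest possible error therefore falls from near one to near zero within a window of bounded width around
\[
 m_*=\frac{\log K+\log\log K}{\log(1/\rho)} .
\]
Without \ref{a3}, the transition occurs at $\{1+o(1)\}m_*$. If $m_0\le m\le(1-\gamma)m_*$ for a fixed $\gamma>0$, part $(ii)$ shows that the missing overlap cannot be replaced by fewer than $K^{\gamma-o(1)}$ bits.

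The next theorem shows that the division has to be randomized.

\begin{theorem}\label{thm2}
Assume \ref{a1}--\ref{a2}, and let $m\ge m_0$ and $K\ge4$, with $m_0$ increased if necessary.
\begin{enumerate}[label=$(\roman*)$]
\item Every sampler with a fixed division has $\Err\ge1-3\exp(-cK\rho^{m/2})$. If \ref{a3} holds and $m\to\infty$, such samplers with $\Err\to0$ exist if and only if $K\rho^{m/2}\to0$. The midpoint sampler is then one of them.
\item Every sampler with a data-driven division has $\Err\ge1-3\exp\{-cK(\rho/\tau)^m\}$.
\end{enumerate}
\end{theorem}

A fixed division thus needs an overlap of at least $\{2-o(1)\}m_*$. Since $\tau<1$, choosing the cut from the shared data cannot reach $m_*$ either.

We now let the parameter $\theta=(Q,g)$ have a prior $\Pi$. A \emph{two-stage method} first draws $\theta$ from an approximate posterior $\widetilde\Pi(\cdot\mid Y_1^n)$, computed by any means, and sends it to all machines. The machines then run a communication-free sampler that may depend on $\theta$, using a fresh seed. The \emph{joint error} is the total variation distance between the law of $(\theta,\widehat X)$ given the data and the posterior distribution of $(\theta,X_1^n)$. We average it over data from the prior predictive distribution.

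\begin{corollary}\label{cor}
Suppose that \ref{a1}--\ref{a2} hold for $\Pi$-almost every $\theta$. Let $K\to\infty$ and $m/\log K\to\alpha\in(0,\infty)$, and suppose that $\Pi\{\rho(\theta)=e^{-1/\alpha}\}=0$. Assume that the total variation distance between $\widetilde\Pi(\cdot\mid Y_1^n)$ and $\Pi(\cdot\mid Y_1^n)$ tends to zero in prior predictive mean. Then the joint error of the random-cut sampler converges to
\[
 \Pi\{\theta:\rho(\theta)>e^{-1/\alpha}\}.
\]
No two-stage method using $\widetilde\Pi$ has a smaller limit inferior.
\end{corollary}

\section{Illustrative Examples}

\emph{A three-state Gaussian model.} The main simulation model of \cite{WanSri21} has Gaussian emissions with a common variance and means $-2,0,2$. Its transition matrix is $Q=(I+\mathbf 1r^{\top})/2$, where $r=(0.2,0.6,0.2)^{\top}$. The inverse $2I-\mathbf 1r^{\top}$ has no zero entry, so no $2\times2$ minor of $Q$ vanishes. The three products $g_xg_{x'}$ are proportional to Gaussian densities with distinct means. Hence \ref{a1}--\ref{a3} hold. Here $\Delta(Q)=\log36$, so inequality \eqref{eq:birk} below gives $\rho\le(5/7)^2<0.52$. By comparison, the formula for $\bar\rho$ in \cite{WanSri21} exceeds $0.99$ for this $Q$, whatever bound on the emission ratios is inserted.

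\emph{A two-state model with erasures.} Fix a positive $2\times2$ transition matrix with second eigenvalue $\lambda\ne0$. Each observation is erased with probability $q\in(0,1)$. Otherwise it shows the state, with error probability $\gamma\in(0,1/2)$. On a run of erasures $M_{0,k}=Q^k$, so $d_k\ge cq^k\lambda^{2k}$ and $\rho\ge q\lambda^2$ for every $\gamma$.

On the other hand, $\delta_{t-1,t+1}\le C_Q\gamma$ when $Y_t$ is not erased, where $C_Q$ depends only on $Q$. Lemma~\ref{lem:basic}(a) and the law of large numbers give
\[
 \limsup_{k\to\infty}k^{-1}\log\delta_{0,k}\le C'_Q+\tfrac12(1-q)\log\gamma\quad\text{almost surely}.
\]
As $\gamma\to0$, almost sure forgetting becomes arbitrarily fast while $\rho$ stays bounded below. An overlap chosen from the Lyapunov exponent can therefore be too short for path sampling by an arbitrarily large factor.

\section{Discussion}

For the models considered here, the number of machines that an overlap can support is governed by mean square forgetting. Under \ref{a3}, Proposition~\ref{prop:rate} gives $|k^{-1}\log d_k-\log\rho|\le C/k$, so the rate can be approximated from stretches of finite length. The constants in our bounds are not optimized, and we have not studied the finite-sample performance of the random-cut sampler.

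Two restrictions remain. Positivity of $Q$ makes the error at every overlap uniformly small. With structural zeros, a few overlaps with large errors might decide the threshold. We have also allowed each observation to be held by only two machines, and we do not treat layouts with more redundancy.

\appendix

\section{Technical Lemmas and Proofs of the Propositions}

\subsection{Preliminaries}

Write $\osc$ for the maximum of a function minus its minimum. The Hilbert distance between positive vectors $w$ and $w'$ is $\osc\log(w/w')$. Any two nonzero nonnegative combinations of the rows of a positive matrix $M$ are within distance $\Delta(M)$, and the same holds for columns. Transposition and positive diagonal scalings leave $\Delta$ unchanged. Birkhoff's contraction theorem \cite[Chapter 3]{Sen06} gives, for positive matrices $M,N$ and a positive diagonal matrix $G$,
\begin{equation}\label{eq:birk}
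 \Delta(MGN)\le\min\bigl[\Delta(M)\tanh\{\Delta(N)/4\},\ \Delta(N)\tanh\{\Delta(M)/4\}\bigr].
\end{equation}
For positive probability vectors $f$ and $f'$, Hoeffding's lemma applied to $\log(f'/f)$ under $f$ gives
\begin{equation}\label{eq:hoef}
 \KL(f\,\|\,f')\le\tfrac18\{\osc\log(f/f')\}^2 .
\end{equation}

\begin{lemma}\label{lem:basic}
The following hold with constants that depend only on $\epsilon$.
\begin{enumerate}[label=(\alph*)]
\item For $s<t<u$, we have $\delta_{s,t+1}\le\tau\delta_{s,t}$, $\delta_{s-1,t}\le\tau\delta_{s,t}$, $\delta_{s,t}\le2\log(1/\epsilon)\tau^{t-s-1}$, and $\delta_{s,u}\le\delta_{s,t}\delta_{t,u}$.
\item If one finite set of times precedes another, the joint density of the two groups of observations lies between $\epsilon$ and $1/\epsilon$ times the product of their densities.
\item Let $\nu$ be the law of $X_1^m$ given $Y_1^m$. If $\phi_t$ is a function of $X_t^{t+\ell}$ with $|\phi_t|\le e_t$, then $\Var_\nu(\sum_t\phi_t)\le C(\ell+1)\sum_te_t^2$.
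\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:birk}, since $\Delta(Q)\le2\log(1/\epsilon)$ and hence $\tanh\{\Delta(Q)/4\}\le\tau$. In (b), the density ratio is an average of ratios $Q^\ell(x,x')/r(x')$ with $\ell\ge1$, whose numerators and denominators lie in $[\epsilon,1]$.

Under $\nu$, the chain is Markov with transition probabilities proportional to $Q(x,x')h_t(x')$ for positive vectors $h_t$. These probabilities are at least $\epsilon h_t(x')/\sum_wh_t(w)$, so each step contracts total variation by $\tau$. Hence $|\Cov_\nu(\phi_s,\phi_t)|\le4e_se_t\tau^{(|t-s|-\ell)_+}$. Summing and using $2e_se_t\le e_s^2+e_t^2$ proves (c).
\end{proof}

\subsection{Technical Lemmas}

The first lemma is a standard Bernstein-type bound, which we need with a variance term.

\begin{lemma}\label{lem:conc}
Let $J_1,\ldots,J_N$ be disjoint time intervals, in increasing order. Let $\zeta_i$ be a centered function of $\{(X_t,Y_t):t\in J_i\}$ with $|\zeta_i|\le\eta$, and put $v=\sum_i\EE\zeta_i^2$. Then $\Var(\sum_i\zeta_i)\le Cv$, and
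\[
 \EE\exp\Bigl(\lambda\sum_i\zeta_i\Bigr)\le\exp(C\lambda^2v)\qquad\text{whenever }|\lambda|\eta\le c .
\]
\end{lemma}

\begin{proof}
Let $\mathcal F_i$ be generated by the process up to the end of $J_i$, let $\mathcal F_0$ be trivial, and put $s_i^2=\EE\zeta_i^2$. Since $|Q^\ell(x,x')/r(x')-1|\le\tau^\ell/\epsilon$, we have $|\EE(\zeta_l\mid\mathcal F_i)|\le C\tau^{l-i}s_l$ for $l>i$, and $\EE(\zeta_i^2\mid\mathcal F_{i-1})\le Cs_i^2$. The increments $N_i$ of the martingale $\EE(\sum_l\zeta_l\mid\mathcal F_i)$ therefore satisfy
\[
 |N_i|\le|\zeta_i|+C\sum_{l\ge i}\tau^{l-i}s_l\le C\eta,\qquad
 \EE(N_i^2\mid\mathcal F_{i-1})\le C\sum_{l\ge i}\tau^{l-i}s_l^2 .
\]
The last bounds are deterministic and sum to at most $Cv$. This proves the variance bound. The exponential bound follows by successive conditioning and the inequality $e^x\le1+x+x^2$ for $|x|\le1$.
\end{proof}

We next describe how observations outside an overlap affect the states inside it. Put $y=Y_1^m$. Let $A$ be the observations on a nonempty interval ending at time $0$, and let $A'$ be those on a nonempty interval starting at time $m+1$. For $1\le t\le m$, define
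\[
 u_t(x)=\frac{\PP(X_t=x\mid A,y)}{\PP(X_t=x\mid y)}-1,\qquad
 v_t(x)=\frac{\PP(X_t=x\mid y,A')}{\PP(X_t=x\mid y)}-1 .
\]
Inside $\nu(\cdot)$, these functions are evaluated at $X_t$. We have $\nu(u_t)=\nu(v_t)=0$. Moreover, $1+u_t$ is a ratio of two nonnegative combinations of rows of $M_{0,t}$, and $1+v_t$ is such a ratio for columns of $M_{t,m+1}$. Hence
\begin{equation}\label{eq:uv}
 |u_t|\le C\delta_{0,t},\qquad|v_t|\le C\delta_{t,m+1},\qquad 1+u_t,\ 1+v_t\in[\epsilon^2,\epsilon^{-2}].
\end{equation}

Let $\tE$ denote expectation when $y$ has its true law and, given $y$, the variables $A$, $A'$ and $X_1^m$ are independent with their true conditional laws. For each $x$,
\begin{equation}\label{eq:center}
 \tE\{u_t(x)\mid y\}=\tE\{v_t(x)\mid y\}=0 .
\end{equation}
By the Markov property, the true joint law has density $\{1+u_1(X_1)\}\{1+v_m(X_m)\}$ with respect to this one. The marginal density of $(A,y,A',X_t)$ is $\{1+u_t(X_t)\}\{1+v_t(X_t)\}$. The marginal density of $(A,y,A')$ is
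\begin{equation}\label{eq:Z}
 Z=\frac{p(A,A'\mid y)}{p(A\mid y)p(A'\mid y)}=1+z,\qquad z=\nu(u_tv_t)\ \text{ for every }t.
\end{equation}
In particular, $\epsilon^4\le Z\le\epsilon^{-4}$.

We also need the following inequality, valid for every $w\in\RR^S$:
\begin{equation}\label{eq:frame}
 \EE\Bigl\{\sum_xw(x)\frac{p(A\mid X_0=x)}{p(A)}\Bigr\}^2\ge
 \EE\Bigl\{\sum_xw(x)\frac{g_x(Y_0)}{p(Y_0)}\Bigr\}^2\ge c\|w\|^2 .
\end{equation}
The first step is Jensen's inequality given $Y_0$, and the second is linear independence. The same bound holds for $A'$ and $X_{m+1}$.

\begin{lemma}\label{lem:nondeg}
Under \ref{a1}--\ref{a2}, for $1\le t\le m$, we have $\tE\nu(u_t^2)\ge cd_t$, $\tE\nu(v_t^2)\ge cd_{m+1-t}$, and
\[
 \tE\{\nu(u_t^2)\nu(v_t^2)\}\ge cd_td_{m+1-t},\qquad
 \tE\Var_\nu(u_tv_t)\ge cd_td_{m+1-t}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}(b), at the cost of a constant factor we may treat $A$, $Y_1^{t-1}$, $Y_t$, $Y_{t+1}^m$ and $A'$ as independent. Define
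\[
 \phi(x)=\frac{\PP(X_t=x\mid A,Y_1^{t-1})}{\PP(X_t=x\mid Y_1^{t-1})},\qquad
 \psi(x)=\frac{\PP(X_t=x\mid Y_{t+1}^m,A')}{\PP(X_t=x\mid Y_{t+1}^m)},
\]
and $\pi(x)=\PP(X_t=x\mid Y_1^{t-1},Y_{t+1}^m)$. None of these depends on $Y_t$. We have $\phi,\psi\in[\epsilon^2,\epsilon^{-2}]$ and $\pi\ge\epsilon^2$. The law of $X_t$ under $\nu$ is proportional to $\pi(x)g_x(Y_t)$, and
\[
 u_t=\frac{\phi-\nu(\phi)}{\nu(\phi)},\qquad v_t=\frac{\psi-\nu(\psi)}{\nu(\psi)} .
\]

\emph{Step 1: Integrate over $Y_t$.} We claim that
\begin{equation}\label{eq:onesite}
 \EE_{Y_t}\Var_\nu\bigl[\{\phi-\nu(\phi)\}\{\psi-\nu(\psi)\}\bigr]\ge c(\osc\phi)^2(\osc\psi)^2 .
\end{equation}
The left side is continuous in $(\pi,\phi,\psi)$. It is homogeneous of degree two in each of $\phi$ and $\psi$, and is unchanged when constants are added to them. By compactness, it suffices to prove that it is positive when $\phi$ and $\psi$ are nonconstant.

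Suppose that it vanishes. Since the densities are positive, for almost every value of $Y_t$ the function $(\phi-\alpha)(\psi-\beta)$ is constant on the state space, where $\alpha=\nu(\phi)$ and $\beta=\nu(\psi)$. The number $\alpha$ is not almost surely constant, for otherwise $\sum_x\pi(x)\{\phi(x)-\alpha\}g_x=0$, contrary to \ref{a2}. Choose two such values of $Y_t$ with $\alpha\ne\alpha'$. Subtraction shows that $(\alpha-\alpha')\psi+(\beta-\beta')\phi$ is constant. Thus $\psi$ is an affine function of $\phi$ with nonzero slope. It follows that $(\phi-\alpha)^2$ and $(\phi-\alpha')^2$ are both constant. Then $\alpha=(\max\phi+\min\phi)/2=\alpha'$, a contradiction.

The same compactness argument bounds the $Y_t$-expectations of $\Var_\nu\phi$, of $\Var_\nu\psi$ and of their product below by $c(\osc\phi)^2$, $c(\osc\psi)^2$ and $c(\osc\phi)^2(\osc\psi)^2$. In these cases positivity is immediate.

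\emph{Step 2: Integrate over $A$ and $A'$.} Let $N(x,w)=\PP(X_0=w\mid X_t=x,Y_1^{t-1})$. Then
\[
 \phi(x)=\frac{p(A)}{p(A\mid Y_1^{t-1})}\sum_wN(x,w)\frac{p(A\mid X_0=w)}{p(A)},
\]
and the first factor is at least $\epsilon$. By \eqref{eq:frame},
\[
 \EE_A(\osc\phi)^2\ge c\max_{x,x'}\|N(x,\cdot)-N(x',\cdot)\|^2 .
\]
The matrix $N$ is a diagonal scaling of $M_{0,t}^{\top}$, and its entries are at least $\epsilon^2$. The last maximum is therefore at least $c\Delta(N)^2=c\delta_{0,t}^2$. Symmetrically, $\EE_{A'}(\osc\psi)^2\ge c\delta_{t,m+1}^2$. Integration over $Y_1^{t-1}$ and $Y_{t+1}^m$ gives all four bounds.
\end{proof}

The last lemma turns a statistic for one overlap into a lower bound for the whole path. Let $\mathcal J=\{2,5,8,\ldots\}\cap[2,K-2]$. The intervals $I_j\cup I_{j+1}$, $j\in\mathcal J$, are disjoint, and $|\mathcal J|\ge K/6$ for $K\ge4$.

\begin{lemma}\label{lem:test}
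Consider a sampler with $B$ bits. For $j\in\mathcal J$ and $t\in O_j$, let $T_t(x)$ be a function of a state $x$ and of the observations on $I_j\cup I_{j+1}$. Put $\xi_j=\sum_{t\in O_j}T_t(X_t)$. Suppose that the following hold for numbers $D_j>0$ and constants $c_1,C_1>0$ that depend only on $(Q,g)$.
\begin{enumerate}[label=(\alph*)]
\item $\sum_{t\in O_j}\max_x|T_t(x)|\le\eta$, $\ \EE\xi_j\ge c_1D_j$, and $\EE\xi_j^2\le C_1D_j$.
\item When the machines are run with any fixed values of the seed and the message, the sum $\xi_j^*$ of $T_t(x)$ over all reports $(t,x)$ with $t\in O_j$ has mean zero.
\end{enumerate}
Put $\Lambda=\sum_{j\in\mathcal J}D_j$. If $\eta$ is sufficiently small, then $\Err\ge1-(2^B+2)e^{-c\Lambda}$. Along a sequence with $B=0$, $\eta\to0$ and $\liminf\Lambda>0$, we have $\liminf\Err>0$.
\end{lemma}

\begin{proof}
The error equals the total variation distance between the laws of $(X_1^n,Y_1^n)$ and $(\widehat X,Y_1^n)$. Put $T=\sum_j\xi_j$ and $V=\sum_j\xi_j^2$, and define $T^*$ and $V^*$ in the same way from the $\xi_j^*$. When the sampler does not fail, $(T^*,V^*)$ at the realized seed and message is the value of $(T,V)$ at its output. Let $C_2=2C_1+1$ and consider the event
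\[
 \mathcal E=\{T\ge c_1\Lambda/2,\ V\le C_2\Lambda\}.
\]
Lemma~\ref{lem:conc}, applied to $\xi_j-\EE\xi_j$ with a small negative constant $\lambda$, gives $\PP(T<c_1\Lambda/2)\le e^{-c\Lambda}$. Applied to $\xi_j^2-\EE\xi_j^2$ with $\lambda=1$, it gives
\[
 \PP(V>C_2\Lambda)\le\exp\{-C_2\Lambda+(1+C\eta^2)\EE V\}\le e^{-\Lambda}.
\]
Thus $\PP(\mathcal E)\ge1-2e^{-c\Lambda}$.

Now fix the seed and the message. The $\xi_j^*$ are centered functions of observations on disjoint intervals, and $|\xi_j^*|\le2\eta$. Put $v=\EE V^*$. If $v\ge2(C_2+1)\Lambda$, Lemma~\ref{lem:conc} with $\lambda=-1$ gives
\[
 \PP(V^*\le C_2\Lambda)\le\exp(C_2\Lambda-v+C\eta^2v)\le e^{-\Lambda}.
\]
Otherwise it gives $\PP(T^*\ge c_1\Lambda/2)\le e^{-c\Lambda}$. Take a union bound over the messages and average over the seed. The output then lies in $\mathcal E$ with probability at most $2^Be^{-c\Lambda}$, which proves the first claim.

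For the second claim, suppose that $\Err\to0$ along a subsequence. The failure probability then tends to zero, and the laws of $(T,V)$ and $(T^*,V^*)$ merge in total variation. By Chebyshev's inequality and Lemma~\ref{lem:conc}, $\PP(V>C_2\Lambda)\le C\eta^2/\Lambda\to0$. In the same way, $\PP(V^*\le C_2\Lambda\mid\omega)\le C\eta^2/\Lambda$ for every seed with $v(\omega)\ge2C_2\Lambda$. Hence the set $\Omega_0$ of the other seeds has probability tending to one.

Given $\Omega_0$, the variable $T^*$ has mean zero and variance at most $C\Lambda$. It can be coupled with $T$ so that the two differ with probability $o(1)$. Since $\Var T\le C\Lambda$, the Cauchy--Schwarz inequality gives
\[
 (\EE T)^2\le o(1)\,\EE(T-T^*)^2\le o(1)\{(\EE T)^2+C\Lambda\}.
\]
This contradicts $\EE T\ge c_1\Lambda$ and $\liminf\Lambda>0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:rate}}

Parts (a) and (b) of Lemma~\ref{lem:basic} give $d_{i+l}\le d_id_l/\epsilon$. By Fekete's lemma, the limit \eqref{eq:rho} exists and $d_k\ge\epsilon\rho^k$. Part (a) also shows that $d_k$ is nonincreasing and that $\rho\le\tau^2$.

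The entries of $M_{s,t}$ are within a factor $\epsilon^{-2}$ of each other. Therefore, in operator norm,
\begin{equation}\label{eq:wedge}
 c\,\delta_{s,t}\le\frac{\|\wedge^2M_{s,t}\|}{\|M_{s,t}\|^2}\le C\,\delta_{s,t}.
\end{equation}
The middle term is the ratio of the two largest singular values, so it is at least the reciprocal of the condition number. Choose a set of positive measure on which $G(y)$ has bounded condition number. All of $Y_1,\ldots,Y_{k-1}$ lie in this set with probability at least $c^k$, and then $\delta_{0,k}\ge c^k$. Hence $\rho>0$.

Assume \ref{a3}. We use the quasi-multiplicativity argument for irreducible families of matrices; see \cite{Fen09}. Put $N_h=G_1Q\cdots QG_h$. For a nonzero matrix $\Phi$, consider the vectors $w$ such that $\Phi\wedge^2(N_hQ)w=0$ almost surely for every $h\ge1$. They form a subspace, which is proper because $N_hQ$ is invertible. The law of $Y_1^h$ is equivalent to $\mu^h$, so by Fubini's theorem this subspace is invariant under $\wedge^2\{G(y)Q\}$ for almost every $y$. It is therefore zero.

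Since $Q$ is invertible, it follows that for any nonzero $\Phi$ and $\Psi$ there is $h$ such that $\Phi(\wedge^2N_h)\Psi\ne0$ with positive probability. By continuity and compactness, there is $h_0$ such that
\[
 \sum_{h=1}^{h_0}\EE\frac{\|\Phi(\wedge^2N_h)\Psi\|^2}{\|N_h\|^4}\ge c\|\Phi\|^2\|\Psi\|^2\qquad\text{for all }\Phi,\Psi .
\]
The matrix $M_{0,i+h-1+l}$ is the product of $M_{0,i}$, a shifted copy of $N_h$, and $M_{i+h-1,i+h-1+l}$. These factors depend on disjoint intervals of observations. Lemma~\ref{lem:basic}(b), \eqref{eq:wedge} and the last display give $\sum_{h\le h_0}d_{i+l+h-1}\ge cd_id_l$. By monotonicity, $d_{i+l}\ge cd_id_l$. Fekete's lemma now gives $cd_k\le\rho^k$. \qed

\subsection{Proof of Proposition \ref{prop:lik}}

By the chain rule, $\KL(p\,\|\,\tilde p)$ is a sum of $K-2$ terms $\EE\log Z$. In each term, $y$ is one block, $A$ consists of all earlier blocks, and $A'$ is the next block. Since $\tE z=0$, we have $\EE\log Z=\tE(Z\log Z-z)$. This is comparable to $\tE z^2$, because $Z$ is bounded above and below.

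Let $J$ be the joint law of $(X_0,X_{m+1})$ given $y$, and let $J^\circ$ be the product of its marginals. Then
\[
 z=\sum_{x,x'}\frac{p(A\mid X_0=x)}{p(A\mid y)}\,\frac{p(A'\mid X_{m+1}=x')}{p(A'\mid y)}\,(J-J^\circ)(x,x').
\]
The two ratios are bounded. Together with Lemma~\ref{lem:basic}(b) and two applications of \eqref{eq:frame}, this shows that $\tE(z^2\mid y)$ is comparable to $\|J-J^\circ\|^2$. The matrix $J$ is a diagonal scaling of $M_{0,m+1}$ with entries bounded below, so $\|J-J^\circ\|$ is comparable to $\delta_{0,m+1}$. Each term is thus comparable to $d_{m+1}$, and Proposition~\ref{prop:rate} completes the proof. \qed

\section{Proof of Theorem \ref{thm1}}

\subsection{Proof of Theorem \ref{thm1}$(i)$}\label{app:upper}

We use the notation of Section~\ref{sec:sampler}. Steps 1--3 hold for all observations and all end states $x_L,x_R$.

\medskip\noindent
\emph{Step 1: Show that the sampler is well defined.} As a function of $X_t$, the variable $F_t$ is proportional to a row of $M_{1,t}$ divided by a positive combination of its rows. Also $\nu(F_t)=1$. The same holds for $H_t$ and the columns of $M_{t,m}$. Hence
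\begin{equation}\label{eq:FH}
 |F_t-1|\le C\delta_{1,t},\qquad|H_t-1|\le C\delta_{t,m},\qquad F_t,H_t\in[\epsilon^2,\epsilon^{-2}].
\end{equation}
It follows that $|U_t|\le Ca_t$ and $|V_t|\le Cb_t$. By \eqref{eq:W}, we have $k\le\sigma\le m-k+1$ and
\[
 |L_\sigma-F_2|\le|F_k-1|+\sum_{t=k}^{m-k}\frac{|U_t|}{W_t}
 \le C\delta_{1,k}+C\sum_{t=k}^{m-k}(a_t+b_t)\le C\tau^k .
\]
Similarly, $|R_\sigma-H_{m-1}|\le C\tau^k$. These constants depend only on $\epsilon$. Choose $k\ge3$ with $C\tau^k\le\epsilon^2/2$. Then $L_\sigma$ and $R_\sigma$ lie in $[\epsilon^2/2,2\epsilon^{-2}]$.

Since $\nu(U_t\mid X_{t+1}^m)=0$ and $\nu(V_t\mid X_1^t)=0$, both $L_\sigma$ and $R_\sigma$ have conditional mean one given $X_\sigma$. They are therefore probability densities. Under $\nu$, the two sides of $X_\sigma$ are conditionally independent. The sampled interior thus has density
\[
 \hat f=\EE_\sigma(L_\sigma R_\sigma)
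\]
with respect to $\nu$, where $\EE_\sigma$ averages over the cut only. In particular, $c\le\hat f\le C$.

\medskip\noindent
\emph{Step 2: Show that the first-order errors cancel.} Averaging removes the weights in \eqref{eq:LR}, and the sums telescope:
\[
 \EE_\sigma L_\sigma=F_2-(F_{m-k+1}-1),\qquad \EE_\sigma R_\sigma=H_{m-1}-(H_k-1).
\]
The covariance of $1\{\sigma>s\}$ and $1\{\sigma\le t\}$ is $-W_{s\vee t}(1-W_{s\wedge t})$. Therefore
\[
 \hat f=(\EE_\sigma L_\sigma)(\EE_\sigma R_\sigma)-\Gamma,\qquad
 \Gamma=\sum_{s,t=k}^{m-k}\gamma_{st}U_sV_t,
\]
where
\[
 \gamma_{st}=\frac{W_{s\vee t}(1-W_{s\wedge t})}{W_s(1-W_t)}
 =\begin{cases}1,&s\ge t,\\ a_tb_s/(a_sb_t),&s<t.\end{cases}
\]
Put $e_t=a_tb_t$. In both cases, Lemma~\ref{lem:basic}(a) gives
\begin{equation}\label{eq:key}
 |\gamma_{st}U_sV_t|\le Ca_{s\vee t}\,b_{s\wedge t}\le C\tau^{|s-t|}e_{s\wedge t}.
\end{equation}
Every term of $\Gamma$ is thus damped by forgetting across essentially the whole overlap.

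\medskip\noindent
\emph{Step 3: Bound the divergence on one overlap.} Group the terms of $\Gamma$ by $\ell=|s-t|$. Such a term depends on the states at times $s\wedge t,\ldots,s\wedge t+\ell+1$. By \eqref{eq:key} and Lemma~\ref{lem:basic}(c), the group has variance at most $C(\ell+2)\tau^{2\ell}\sum_te_t^2$ under $\nu$. Summing the standard deviations over $\ell$ gives
\[
 \Var_\nu\Gamma\le C\sum_{t=k}^{m-k}e_t^2 .
\]
Put $e_*=\delta_{1,m-k+1}+\delta_{k,m}$ and $N=F_2H_{m-1}-\hat f$. Step 2 and \eqref{eq:FH} give $|N-\Gamma|\le Ce_*$. Moreover,
\[
 |\nu(N)|=|\nu(F_2H_{m-1})-1|=|\nu\{F_2(H_2-1)\}|\le C\delta_{2,m}\le Ce_* .
\]
By \eqref{eq:bridge}, $f-\hat f=\{N-\hat f\,\nu(N)\}/\nu(F_2H_{m-1})$, and the denominator is at least $\epsilon^4$. Consequently,
\begin{equation}\label{eq:onebridge}
 \KL(f\nu\,\|\,\hat f\nu)\le\nu\Bigl\{\frac{(f-\hat f)^2}{\hat f}\Bigr\}
 \le C\{\Var_\nu N+\nu(N)^2\}\le C\Bigl(e_*^2+\sum_{t=k}^{m-k}e_t^2\Bigr).
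\end{equation}

\medskip\noindent
\emph{Step 4: Bound the divergence on the cores.} Let $M^{(j)}$ be the matrix $M_{1,m}$ of overlap $O_j$, and put $\delta^{(j)}=\Delta(M^{(j)})$, with $\delta^{(0)}=\delta^{(K)}=0$. Compare the true law of core $j$, given $Y_1^n$ and the earlier cores, with the law used by machine $j$. Both are proportional to the same product of transition and emission terms inside the core, multiplied by two boundary factors. The left factor is a nonnegative combination of rows of $M^{(j-1)}$, evaluated at the first state. The right factor is a nonnegative combination of columns of $M^{(j)}$, evaluated at the last state. At the two ends of the series, the corresponding factors agree. By \eqref{eq:hoef}, the divergence is at most $(\delta^{(j-1)}+\delta^{(j)})^2/8$. Its expectation is at most $d_{m-1}\le d_{m-k}$.

\medskip\noindent
\emph{Step 5: Combine the bounds.} Given the data and the cores, the interiors of the overlaps are independent under both the posterior and the sampler. Their densities are $f$ and $\hat f$, respectively. Lemma~\ref{lem:basic}(b) gives $\EE e_t^2\le Cd_{t-1}d_{m-t-1}$, and $\EE e_*^2\le4d_{m-k}$. The chain rule, \eqref{eq:onebridge} and Pinsker's inequality yield
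\[
 \Err^2\le CK\Bigl(d_{m-k}+\sum_{t=k}^{m-k}d_{t-1}d_{m-t-1}\Bigr).
\]
Under \ref{a3}, the right side is at most $CKm\rho^m$ by Proposition~\ref{prop:rate}. In general, choose $\rho''\in(\rho,\rho')$. By \eqref{eq:rho}, $d_t$ is at most a constant multiple of $(\rho'')^t$, and $m(\rho'')^m$ is at most a constant multiple of $(\rho')^m$. \qed

\subsection{Proof of Theorem \ref{thm1}$(ii)$ and $(iii)$}

Fix $j\in\mathcal J$ and relabel $O_j$ as $1,\ldots,m$. Let $(A,y)$ be the observations of the left machine and $(y,A')$ those of the right machine. Both $A$ and $A'$ are nonempty because $2\le j\le K-2$. For a constant $k_1$ chosen below, define
\[
 T_t(x)=\frac{u_t(x)v_t(x)-z}{Z}\quad(k_1\le t\le m+1-k_1),\qquad
 D_j=\sum_{t=k_1}^{m+1-k_1}d_td_{m+1-t},
\]
and put $T_t=0$ for the other $t$. We verify the conditions of Lemma~\ref{lem:test}. By \eqref{eq:uv} and \eqref{eq:Z}, we may take $\eta=Cm\tau^m$.

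\medskip\noindent
\emph{Step 1: Show that no machine can change the mean.} The true law of $A'$ given $(A,y)$ has density $Z$ with respect to its law given $y$. By \eqref{eq:center}, for every $x$,
\[
 \EE\{T_t(x)\mid A,y\}=\tE\{u_t(x)v_t(x)-\nu(u_tv_t)\mid A,y\}=0 .
\]
Likewise $\EE\{T_t(x)\mid y,A'\}=0$. For a fixed seed and message, the event that the left machine reports $(t,x)$ depends only on $(A,y)$. The corresponding event for the right machine depends only on $(y,A')$. Each possible report therefore contributes zero to $\EE\xi_j^*$. This is condition (b).

\medskip\noindent
\emph{Step 2: Bound the mean under the true law.} Since $\nu(u_t)=\nu(v_t)=0$ and $\nu(u_tv_t)=z$,
\begin{align*}
 \EE T_t(X_t)&=\tE\bigl[Z^{-1}\nu\{(1+u_t)(1+v_t)(u_tv_t-z)\}\bigr]\\
 &=\tE\bigl\{Z^{-1}\Var_\nu(u_tv_t)\bigr\}+\tE\bigl\{Z^{-1}\nu(u_t^2v_t+u_tv_t^2)\bigr\}.
\end{align*}
The first term is at least $cd_td_{m+1-t}$ by Lemma~\ref{lem:nondeg}. By \eqref{eq:center}, $\tE\nu(u_t^2v_t+u_tv_t^2)=0$, so in the second term we may replace $Z^{-1}$ by $Z^{-1}-1=-z/Z$. By \eqref{eq:uv} and Lemma~\ref{lem:basic}, its absolute value is then at most
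\[
 C\,\EE\bigl\{(\delta_{0,t}+\delta_{t,m+1})\,\delta_{0,t}^2\,\delta_{t,m+1}^2\bigr\}\le C\tau^{k_1}d_td_{m+1-t}.
\]
Choose $k_1$ so that this is at most half the lower bound for the first term. Summing over $t$ gives $\EE\xi_j\ge c_1D_j$.

\medskip\noindent
\emph{Step 3: Bound the second moment.} The true law has bounded density with respect to the law defining $\tE$, and $Z^{-1}$ is bounded. Each $u_tv_t-z$ has mean zero under $\nu$. Parts (c) and (b) of Lemma~\ref{lem:basic} give
\[
 \EE\xi_j^2\le C\,\tE\Var_\nu\Bigl(\sum_{t=k_1}^{m+1-k_1}u_tv_t\Bigr)
 \le C\sum_{t=k_1}^{m+1-k_1}\EE(\delta_{0,t}^2\delta_{t,m+1}^2)\le C_1D_j .
\]
This completes condition (a).

For $m\ge4k_1$, Proposition~\ref{prop:rate} gives $D_j\ge cm\rho^m$, so $\Lambda\ge cKm\rho^m$. Parts $(ii)$ and $(iii)$ follow from Lemma~\ref{lem:test}. The final assertion of the theorem follows from $(i)$ and from $(iii)$ applied along subsequences. \qed

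\section{Proofs of Theorem \ref{thm2} and Corollary \ref{cor}}

\subsection{Proof of Theorem \ref{thm2}}

For the midpoint sampler, the ratio of the true density to the sampled density on an overlap is proportional to $F_\sigma H_\sigma$. By \eqref{eq:hoef}, the divergence is at most $(\delta_{1,\sigma}+\delta_{\sigma,m})^2/8$. Steps 4 and 5 of Appendix~\ref{app:upper} then give $\Err^2\le CK\rho^{m/2}$ under \ref{a3}.

For the lower bounds, consider a data-driven division. Fix $j\in\mathcal J$ and put $t=\lceil m/2\rceil$. Let $\chi=\chi(y)$ equal one if the right machine reports time $t$ and zero if the left machine does. We apply Lemma~\ref{lem:test} with the single nonzero function
\[
 T_t(x)=\frac{\chi u_t(x)+(1-\chi)v_t(x)}{Z},\qquad
 D_j=\tE\{\chi\nu(u_t^2)+(1-\chi)\nu(v_t^2)\}.
\]
By \eqref{eq:uv}, we may take $\eta=C\tau^{m/2}$. Condition (b) holds because $\EE\{u_t(x)/Z\mid y,A'\}=0$ and $\EE\{v_t(x)/Z\mid A,y\}=0$. The bound $\EE\xi_j^2\le C_1D_j$ follows from the boundedness of the densities.

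On $\{\chi=1\}$, we use $\tE(z\mid y)=0$ and $z/Z=z-z^2/Z$ to obtain
\[
 \EE(\xi_j\mid y)=\tE\Bigl[\frac{\nu\{u_t^2(1+v_t)\}+z}{Z}\Bigm|y\Bigr]
 =\tE\Bigl[\frac{\nu\{u_t^2(1+v_t)\}-z^2}{Z}\Bigm|y\Bigr].
\]
Here $z^2\le\nu(u_t^2)\nu(v_t^2)\le C\tau^m\nu(u_t^2)$. For large $m$, the display is therefore at least $c\,\tE\{\nu(u_t^2)\mid y\}$. The case $\chi=0$ is symmetric, so $\EE\xi_j\ge c_1D_j$.

If the division is fixed, then $\chi$ is constant. Lemma~\ref{lem:nondeg} and Proposition~\ref{prop:rate} give $D_j\ge c\rho^{m/2}$. The two conclusions of Lemma~\ref{lem:test} complete the proof of $(i)$.

In general, put $\alpha=\tE\{\nu(u_t^2)\mid y\}$ and $\beta=\tE\{\nu(v_t^2)\mid y\}$. Both are at most $C\tau^m$. By conditional independence and Lemma~\ref{lem:nondeg},
\[
 D_j\ge\EE\min(\alpha,\beta)\ge c\tau^{-m}\EE(\alpha\beta)
 =c\tau^{-m}\,\tE\{\nu(u_t^2)\nu(v_t^2)\}\ge c(\rho/\tau)^m .
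\]
This proves $(ii)$. \qed

\subsection{Proof of Corollary \ref{cor}}

Replacing $\widetilde\Pi$ by the exact posterior changes the joint error by $o(1)$. After this replacement, the drawn parameter and the data have the same joint law as the true parameter and the data. The joint error is then $\int\Err(\theta)\,\Pi(d\theta)$, where $\Err(\theta)$ is the error of the path sampler in the model $\theta$. When $m<2k$ for a given $\theta$, we may define the random-cut sampler arbitrarily.

If $\rho(\theta)>e^{-1/\alpha}$, then $Km\rho(\theta)^m\to\infty$, and $\Err(\theta)\to1$ for every sequence of samplers by Theorem~\ref{thm1}$(ii)$. If $\rho(\theta)<e^{-1/\alpha}$, choose $\rho'$ between these two numbers. Theorem~\ref{thm1}$(i)$ gives $\Err(\theta)\to0$ for the random-cut sampler. Dominated convergence proves both claims. \qed

\end{document}
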